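# Solving All Powers of a Broadcast Game under Progress Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which progress assumptions can be handled for free when one controller operates arbitrarily many copies of a component.

A component is a labeled game $\mathfrak G=(G,\Phi,\psi)$ with objective $\Phi$ and assumption $\psi$. In its $n$-th power, the controller broadcasts each command to $n$ copies and the environment resolves their choices. All copies must satisfy $\Phi$, provided that each of them satisfies $\psi$. We consider reachability and parity objectives, and assumptions that are conjunctions of instances of finitely many fixed Boolean templates over "infinitely often" events. Deciding whether the controller wins every power is EXPTIME-complete if all templates are closed under union, and 2EXPTIME-complete otherwise. In particular, live edges, co-live edges, live groups and persistent live groups come for free, while co-live groups cost an exponential.

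The upper bounds rest on the dual Ramsey theorem. For union-closed assumptions and co-Büchi objectives, a controller who wins each power wins all of them with one memoryless strategy.

**Keywords:** Synthesis · Augmented Games · Progress Assumptions · Population Control

## 1 Introduction

Logical controllers for cyber-physical systems are often synthesized by solving a game on a finite abstraction of the plant. Abstraction loses the information that certain maneuvers eventually succeed, and *progress assumptions* restore it. The standard example is a *live edge*, which the environment cannot ignore forever if the play keeps returning to its source. Live edges come for free, in the sense that they do not change the complexity class of reachability or parity games [2,14].

Schmuck, Thejaswini, Sağlam and Nayak [14] investigated which other assumptions share this property, and found that composition is an obstacle. In a product of components, a live edge becomes a *live group*, and live groups make even reachability games NP-complete.

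Many products have identical factors, and their number is unknown at design time. A landing protocol, for instance, should work for any number of aircraft, and each aircraft brings its own progress assumption. We therefore take the product of an augmented game *with itself*, and ask which assumptions come for free when the controller has to win *all powers*. We consider *broadcast* games, in which the controller chooses only a common command. Without this restriction the problem is undecidable (Remark 1).

We answer this question for every assumption class generated by a finite set of Boolean templates (Thm. 1). Such a class comes for free exactly if its templates are closed under union. The distinction is unconditional, since EXPTIME ≠ 2EXPTIME. Table 1 shows that the boundary differs from the one for a single game. Live groups are now free, whereas co-live groups, which [14] sets aside, are not.

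| Augmentation | One game, reachability [14] | All powers of a broadcast game, reachability or parity |
|---|---|---|
| none | PTIME | EXPTIME-complete (reachability: [4]) |
| live edges | PTIME | EXPTIME-complete (Thm. 1) |
| co-live edges | PTIME | EXPTIME-complete (Thm. 1) |
| persistent live groups | PTIME | EXPTIME-complete (Thm. 1) |
| live groups | NP-complete | EXPTIME-complete (Thm. 1) |
| co-live groups | not studied | 2EXPTIME-complete (Cor. 1) |

*Table 1. Complexity of one game and of all its powers.*

The closest earlier work is on *population control*. Bertrand et al. [4] proved that reachability without assumptions is EXPTIME-complete. For a random environment, the problem is decidable [7] and EXPTIME-complete [8]. Fairness and randomness behave differently under products [1], and our problem differs from both variants (Example 1). Hazard, Idir and Kuperberg [11] study games in which the player moving the copies needs *one* accepting run. Here he must keep *every* run fair. The controllers of [4,8] treat the copies anonymously, which no longer suffices under such assumptions.

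Several of our tools are borrowed. Replacing realizability by an ω-regular condition follows [4]. Using Ramsey theory to make a function canonical is familiar from [5]. First-occurrence summaries similar to our lists are combined with Ramsey's theorem in [3], for a different model. The queue in Sec. 4.2 is an index appearance record (see [9]).

## 2 Preliminaries

**Notation.** We write $[a;b]$ for the integers from $a$ to $b$. A *list* is a nonempty sequence without repetitions. For a tuple $\bar x$, the list $\langle\bar x\rangle$ keeps the first occurrence of each entry. For example, $\langle b,a,b,c,a\rangle=(b,a,c)$.

**Game Graphs.** A game graph $G$ has finitely many vertices $V=V_0\uplus V_1$, an initial vertex in $V_1$, and a finite set $E$ of labeled edges. Every edge leads from $V_0$ to $V_1$ or back, and parallel edges are allowed. Player $i$ moves at $V_i$, and a player who cannot move loses. Player 0 (she) is the controller, and Player 1 (he) is the environment.

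**Objectives and Assumptions.** For $R\subseteq E$, the formula $\square\lozenge R$ says that edges of $R$ occur infinitely often. A *Streett* condition is a conjunction of pairs $(R,H)$, each meaning $\square\lozenge R\Rightarrow\square\lozenge H$. Parity conditions and *co-Büchi* conditions $\neg\square\lozenge B$ are special cases. In an *augmented game* $\mathfrak G=(G,\Phi,\psi)$, Player 0 wins the infinite plays that satisfy $\psi\Rightarrow\Phi$. A reachability objective becomes a co-Büchi objective once each vertex has a bit recording whether the target has been visited.

**Solving Games.** We use the following classical results.

**Lemma 1 ([9,15]).** *A game of size $N$ whose winning condition is a Boolean combination of $s$ formulas $\square\lozenge R$ is determined with finite memory, and can be solved in time $(2^sN)^{\mathrm{poly}(s)}$. If Player 0 wins and her condition is the negation of a Streett condition, she has a memoryless winning strategy.*

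In such a game, a finite-memory strategy that loses an infinite play also loses an ultimately periodic one.

**Rigid Maps.** A map $f:[1;n]\to[1;m]$ is *rigid* if $\langle f(1),\dots,f(n)\rangle=(1,\dots,m)$. Rigid maps are closed under composition, and $\langle\bar x\circ f\rangle=\langle\bar x\rangle$ for every $m$-tuple $\bar x$.

**Lemma 2 (Dual Ramsey theorem [10]).** *For all $k\le m$ and $r$ there is an $n$ with the following property. For every $r$-coloring of the rigid maps $[1;n]\to[1;k]$, there is a rigid $f:[1;n]\to[1;m]$ such that all maps $g\circ f$ with rigid $g:[1;m]\to[1;k]$ have the same color.*

By iterating the lemma, one $f$ can be chosen for all $k\le m$ simultaneously.

## 3 Problem Statement

As in [14], products synchronize on labels.

**Definition 1.** The graph $G^n$ has vertices $V_0^n\uplus V_1^n$, and its edges are the $n$-tuples of equally labeled edges. All copies start at the initial vertex. A play thus consists of $n$ *runs* $\rho_1,\dots,\rho_n$ in $G$. In the *power* $\mathfrak G^n$, Player 0 wins an infinite play if some run violates $\psi$ or all runs satisfy $\Phi$.

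We call $\mathfrak G$ a *broadcast game* if no vertex of $V_0$ has two outgoing edges with the same label.

In a power of a broadcast game, Player 0 sees every copy but chooses only a label.

**Definition 2.** A *template* is a Boolean function $\tau:\{0,1\}^k\to\{0,1\}$. It is *union-closed* if $\tau(a)=\tau(a')=1$ implies $\tau(a\vee a')=1$. For a set $\mathcal T$ of templates, a *$\mathcal T$-assumption* is a possibly empty conjunction of formulas
$$\tau(\square\lozenge E_1,\dots,\square\lozenge E_k),\qquad \tau\in\mathcal T,\quad E_1,\dots,E_k\subseteq E.$$

Live edges and live groups use the template $x\Rightarrow y$, and co-live edges use $\neg x$. A persistent live group $(\mathtt S,\mathtt C,\mathtt T)$ uses the template $x$: infinitely often, the play is outside $\mathtt S$, deviates from $\mathtt C$, or is in $\mathtt T$. These three templates are union-closed.

**Problem 1.** Fix a finite set $\mathcal T$ of templates. Given a broadcast game $\mathfrak G$ with a $\mathcal T$-assumption and a reachability (resp. parity) objective, does Player 0 win $\mathfrak G^n$ for every $n\ge1$?

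**Theorem 1.** *For both kinds of objectives, Prob. 1 is EXPTIME-complete if every template in $\mathcal T$ is union-closed. Otherwise it is 2EXPTIME-complete.*

EXPTIME-hardness already holds without assumptions and with an absorbing target [4, Thm. 6.1]. The remaining claims are proven in Sec. 4 and Sec. 5.

*Remark 1.* Without the broadcast restriction, a standard counting argument gives undecidability, even without assumptions. To simulate a deterministic two-counter machine, let each copy store the current instruction and a tag *free*, 1 or 2. The counters are the numbers of copies tagged 1 and 2. A player can show that a set of vertices is unoccupied by using a label that is missing at those vertices.

For an increment, Player 0 either shows that no copy is free and wins, or marks some free copies. Player 1 may show that none is marked and win. He may instead split the marked copies into two classes, after which she wins iff she shows that one class is empty. Otherwise the marked copies are retagged. She must therefore mark exactly one copy. Decrements are analogous, with the emptiness test selecting the zero branch. If she is stuck at the halting instruction and wins all infinite plays, then she wins all powers iff the machine never halts.

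## 4 Union-Closed Assumptions

A union-closed template is a conjunction of clauses with at most one negative literal (see [13]). Each instance of such a clause is a Streett pair $(R,H)$, with $R=E$ if there is no negative literal. Throughout this section, $\mathfrak G$ is therefore a broadcast game with a Streett assumption $\psi$. We call a run *fair* if it satisfies $\psi$.

*Example 1.* An aircraft starts in a holding pattern $h$ and should reach $t$, which loops under every command. The environment has two choices to make. At $c$ it sends the aircraft to $l$ or $r$. At $u$ an approach either succeeds, along a *live* edge to $s$, or fails, along an ordinary edge to $f$. All environment edges have the same label. Omitting environment vertices without a choice, the commands are as follows.

| Command | Effect |
|---|---|
| call | $h\to c$ |
| left | $l\to u,\ r\to w$ |
| right | $r\to u,\ l\to w$ |
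| land | $s\to t,\ f\to b,\ w\to u$ |
| abort | $s,f,b\to h$ |

Player 0 wins every power. She always picks the side of the lowest-numbered airborne copy, and she prefers *land* to *abort*. The least copy that never lands then visits $u$ infinitely often but takes the live edge only finitely often.

However, no strategy that only sees the *number* of copies at each vertex wins $\mathfrak G^2$. Player 1 sends one copy to each side, lets the first approach fail, and lets the second succeed. The copy at $b$ then forces an *abort*. He can predict her choice of side, so he can alternate the copy that goes second. Both runs are fair.

If *right* is deleted, this play beats every strategy in $\mathfrak G^2$. Yet Player 0 still wins $\mathfrak G^1$, and she wins every power almost surely against a random environment.

### 4.1 Augmented Reachability and Co-Büchi Games

The winning strategy in Example 1 depends only on the list $\langle\bar v\rangle$ of the current position $\bar v$. We call a map from lists of vertices to labels a *list strategy*. Such a strategy can be used in every power.

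A *step* is a list $D$ of equally labeled edges of one player. Let $\mathrm{in}(D)$ and $\mathrm{out}(D)$ list its sources and its targets by first occurrence. A move $\bar e$ from $\bar v$ to $\bar w$ induces the step $D=\langle\bar e\rangle$, with $\mathrm{in}(D)=\langle\bar v\rangle$ and $\mathrm{out}(D)=\langle\bar w\rangle$. For use in Sec. 4.2, we allow a game to have a *filter*. This is a set of steps, and Player 1 may only make moves whose step belongs to it.

**Theorem 2.** *Let $\mathfrak G$ be a broadcast game with a Streett assumption, a co-Büchi objective and possibly a filter. If Player 0 wins every power of $\mathfrak G$, then one list strategy wins them all.*

*Proof.* Let $f:[1;n]\to[1;m]$ be rigid. A play of $\mathfrak G^m$ *lifts* to $\mathfrak G^n$ by letting copy $i$ imitate copy $f(i)$. Lifting preserves all lists, all steps and the set of runs. Hence it preserves legality and the winner of an infinite play.

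Let the objective be $\neg\square\lozenge B$. Player 1 wins an infinite play of $\mathfrak G^n$ iff all runs are fair and infinitely many moves contain an edge of $B$. This is a Streett condition, so Player 0 has a memoryless winning strategy $\pi_n$.

Fix $m\ge|V|$ and take $n$ large. Color a rigid map $g:[1;n]\to[1;k]$ by the function $\ell\mapsto\pi_n(\ell\circ g)$, where $\ell$ ranges over the lists of $k$ vertices from $V_0$. The number of colors is independent of $n$. Let $f:[1;n]\to[1;m]$ be given by Lem. 2 for all $k\le|V|$.

Every $\bar v\in V_0^m$ equals $\langle\bar v\rangle\circ g$ for a rigid $g$. Thus $\pi_n(\bar v\circ f)$ depends only on $\langle\bar v\rangle$, and defines a list strategy. This strategy wins $\mathfrak G^m$, because its plays lift to $\pi_n$-plays.

There are finitely many list strategies, so one of them wins $\mathfrak G^m$ for infinitely many $m$. By lifting, it also wins every smaller power. ∎

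To find a winning strategy, we need to know which sequences of steps a fair environment can produce. A *trace* is a sequence of steps $D_0D_1\dots$ with $\mathrm{out}(D_t)=\mathrm{in}(D_{t+1})$. It is *realizable* if there are finitely many paths $\rho_1,\dots,\rho_n$ in $G$ such that
$$D_t=\langle\rho_1(t),\dots,\rho_n(t)\rangle\quad\text{for all }t.$$
For an infinite trace, we also require all these paths to be fair.

**Lemma 3.** *Every finite trace is realizable. An infinite trace is realizable if one of its suffixes is.*

*Proof.* It suffices to prepend one step $D$ to a realization. For a finite trace, we begin with one empty path at each vertex of its last list.

Extend every path backwards by the first edge of $D$ that enters its initial vertex. The first occurrences of these edges are in the correct order. Now treat the missing edges $e$ in the order of $D$. Duplicate the first path whose second vertex is the target of $e$, and replace the first edge of the duplicate by $e$. Insert it directly after the first path that begins with the predecessor of $e$ in $D$. This places $e$ correctly. The duplicate comes after its original, so the later steps are unchanged. ∎

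**Lemma 4.** *In exponential time one can build a deterministic automaton $\mathcal A$ that accepts an ultimately periodic trace iff it is not realizable. Its acceptance condition is a Boolean combination of polynomially many Büchi conditions.*

*Proof sketch [full proof in App. A].* Each additional copy adds at most one edge to each step. We build a realization greedily in this way, and show that getting stuck has a certificate of polynomial size. The automaton cycles through these certificates.

**Theorem 3.** *For games as in Thm. 2, with a filter computable in exponential time, one can decide in exponential time whether Player 0 wins every power.*

*Proof.* Consider the game whose vertices are the lists of vertices of one player, and whose edges are the permitted steps $D$, leading from $\mathrm{in}(D)$ to $\mathrm{out}(D)$. Player 0 wins an infinite play if $\mathcal A$ accepts it or only finitely many steps meet $B$. By Lem. 1, the product with $\mathcal A$ can be solved in exponential time. Since $\mathfrak G$ is a broadcast game, her moves at $\bar v$ correspond exactly to her moves at $\langle\bar v\rangle$.

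Suppose she wins this game. She can follow a finite-memory winning strategy in any $\mathfrak G^n$, and is never stuck. If she lost there, she would lose an ultimately periodic play. Its trace would be realizable and meet $B$ infinitely often, a contradiction.

Conversely, suppose she wins every power, and take the list strategy of Thm. 2. If it loses the list game, then it gets stuck after a finite trace, or it loses an ultimately periodic trace. By Lem. 3 or Lem. 4, this trace is realizable. The strategy then loses some power, a contradiction. ∎

### 4.2 Augmented Parity Games

For parity objectives, Player 0 may need memory in $\mathfrak G^n$, so the proof of Thm. 2 does not apply. We instead represent this memory by additional copies.

**Theorem 4.** *For broadcast games with a Streett assumption and a Streett objective, in particular a parity objective, one can decide in exponential time whether Player 0 wins every power.*

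Let $\Phi$ have the pairs $(R_c,H_c)$ for $c\in[1;d]$. We may assume that $\Phi$ and $\psi$ mention only Player 1 edges, by letting each Player 1 vertex remember the edge through which it was entered.

We construct a broadcast game $\mathfrak G'$. In two initial moves, Player 1 declares each copy a *carrier* or a *scout*. Carriers move in $G$. Scouts move on vertices $(v,c)$, and try to violate the pair $c$. For $v\in V_0$, the vertex $(v,c)$ has the edges of $v$, which leave $c$ unchanged. For $v\in V_1$, it has two kinds of edges:

- For each edge $e\notin H_c$ from $v$ to $w$, there is a *regular* edge to $(w,c)$. It is *scoring* if $e\in R_c$.
- For each Player 1 edge $e$ of $G$, with any source and with target $w$, and for each $c'$, there is a *jump* to $(w,c')$.

We call $e$ the *underlying* edge and keep its label. Each of these edges comes in an ordinary and a *pardoned* version. The filter demands at least one carrier, and imposes two conditions on all later steps of Player 1:

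- **(F1)** The underlying edge of every scout edge is also taken by a carrier.
- **(F2)** Every pardoned edge is preceded in the step by a scoring edge.

The assumption of $\mathfrak G'$ says that a run with finitely many jumps is fair on its underlying edges, and that a run with infinitely many jumps is pardoned infinitely often. This is a Streett condition. The objective is to score only finitely often. The graph of $\mathfrak G'$ has polynomial size, so Thm. 4 follows from Thm. 3 and the next lemma.

**Lemma 5.** *Player 0 wins every power of $\mathfrak G$ iff she wins every power of $\mathfrak G'$.*

*Proof.* ($\Leftarrow$) In $\mathfrak G^n$, she treats the real copies as carriers and simulates $nd$ scouts. She keeps a queue of all pairs $(i,c)\in[1;n]\times[1;d]$. When Player 1 moves along $(e_1,\dots,e_n)$, the entries with $e_i\in H_c$ go to the back.

If the $j$-th entry is now $(i,c)$, then scout $j$ moves with underlying edge $e_i$ and takes the index $c$. It jumps in the first round, and whenever one of the first $j$ entries was just sent back. Otherwise its edge is regular. It is pardoned iff an earlier scout scores. These moves satisfy (F1) and (F2), and she answers them by a winning strategy for $\mathfrak G'^{\,n+nd}$.

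Suppose all real runs are fair and run $i$ violates pair $c$. Then $(i,c)$ eventually rests at some position $j$, and no entry up to that position moves again. Scout $j$ scores infinitely often. The scouts up to $j$ stop jumping, and all later scouts are pardoned infinitely often. Every scout that stops jumping follows a fixed carrier. So she loses the simulated play, a contradiction.

($\Rightarrow$) Suppose Player 1 wins a power of $\mathfrak G'$, and consider an infinite play of his winning strategy. By (F2), the least scout that scores infinitely often is pardoned only finitely often. Hence it stops jumping, keeps one index $c$, and violates pair $c$. Consequently:

> **(∗)** All carriers are fair, all scouts that stop jumping are fair, and one of these scouts violates $\Phi$.

App. B turns a strategy ensuring (F1) and (∗) into a winning strategy in a power of $\mathfrak G$. ∎

## 5 Co-Live Groups and Other Assumptions

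A *co-live group* is a set of edges of which at least one must be taken only finitely often [14]. For two edges its template is $\neg x\vee\neg y$, which is not union-closed. Such an assumption forces each copy to settle on a bit that is not stored in its vertex. With $m$ such bits, the copies can represent $2^m$ tape cells.

**Theorem 5.** *If some template in $\mathcal T$ is not union-closed, then Prob. 1 is 2EXPTIME-complete. The upper bound holds whenever $\psi$ is a Boolean combination of formulas $\square\lozenge R$.*

*Proof.* A latest appearance record translates $\psi$ into a deterministic parity automaton of exponential size [9]. Its product with $G$ is a broadcast game with a Streett assumption, whose powers have the same winners. Thm. 4 gives the upper bound.

For hardness, take an alternating Turing machine $M$ and a unary number $m$. We may assume that $M$ starts at cell 0 of a blank tape, moves its head in every transition, stays within $[0;2^m-1]$, and always halts in an accepting or rejecting state. Deciding acceptance is 2EXPTIME-hard [6].

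*The graph.* A vertex has a shared part and a private part. The shared part is determined by the labels played so far. It holds the state of $M$ and the control information for the phases below. The private part holds a tape symbol, one reported bit, and two flags *head* and *next*.

The head is positioned by a *roll call*. All copies first set *next*. Then the following happens for $j=1,\dots,m$, starting with the least significant bit.

1. Player 1 lets each copy *report* a bit, using equally labeled edges. Let $E_j^0$ and $E_j^1$ be the sets of edges that report 0 and 1.
2. Player 0 announces a bit. This label is unavailable at a *head* copy that reported the other bit.
3. The shared part computes bit $j$ of the new head position from the announcement, the direction of the move and a carry. In an initial roll call, the result is 0. Copies that reported a different bit clear *next*.

Instead of announcing a bit, Player 0 may declare the roll call *void*. The remaining reports are then still made, and a *restart* follows. A restart blanks all symbols, clears *head*, resets $M$, and begins an initial roll call. The game begins with a restart.

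After a roll call that is not void, *next* becomes *head*. Player 0 may now play *empty*, which is unavailable at *head* copies and sends all copies to an absorbing target. Otherwise she announces a tape symbol, which is unavailable at *head* copies holding another symbol. An accepting state then leads to the target, and a rejecting state leads to a restart. In an existential (resp. universal) state, Player 0 (resp. Player 1) picks a transition by its label. The *head* copies write the new symbol, and the next roll call begins. This graph has polynomial size and is a broadcast graph.

*The assumption.* Choose $\tau\in\mathcal T$ with $\tau(a)=\tau(a')=1$ and $\tau(a\vee a')=0$. For each $j$, include one instance of $\tau$. Its $i$-th set consists of $E_j^0$ if $a_i=1$, together with $E_j^1$ if $a'_i=1$. An infinite play that avoids the target contains infinitely many complete roll calls. Hence one of its runs satisfies the assumption iff it eventually always reports the same $m$-bit address.

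*Correctness.* Suppose $M$ accepts. In any power, Player 0 voids a roll call as soon as a copy contradicts a report it has made since the last restart. Otherwise she announces truthfully, plays *empty* when she can, and follows an accepting strategy of $M$. As long as reports are consistent, the *head* copies are those whose address is the head position, and every copy holds the symbol of its cell. Each attempt therefore reaches the target or is voided. If infinitely many attempts are voided, some run violates the assumption.

Suppose $M$ rejects. In $\mathfrak G^{2^m}$, Player 1 gives the copies distinct fixed addresses and follows a rejecting strategy of $M$. Then *empty* is never available, all announcements about the head are truthful, and the target is never reached. All runs satisfy the assumption, so he wins.

Since the target is absorbing, the objective is also a parity objective. ∎

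This completes the proof of Thm. 1. For $\tau=\neg x\vee\neg y$, the assumption above is the conjunction of the co-live groups $\{e,e'\}$ with $e\in E_j^0$ and $e'\in E_j^1$.

**Corollary 1.** *For reachability (resp. parity) broadcast games with co-live groups, deciding whether Player 0 wins every power is 2EXPTIME-complete. Hardness holds for groups of two Player 1 edges.*

## A Proof of Lemma 4

A set of edges is *fair* if, for every pair $(R,H)$ of $\psi$, it meets $H$ whenever it meets $R$. Unions of fair sets are fair. In a graph whose arcs carry edges of $G$, a *fair cycle* is a nonempty closed walk whose carried edges form a fair set.

### A.1 Threads and Colors

View a trace as a graph. Each edge $e\in D_t$ from $v$ to $w$ gives an *arc* from the *node* $(t,v)$ to the node $(t+1,w)$. The arcs at time $t$ are ordered as in $D_t$. At each node after time 0, we *link* the first incoming arc to the first outgoing arc. A *thread* is a maximal sequence of linked arcs.

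Since $\mathrm{out}(D_t)=\mathrm{in}(D_{t+1})$, two threads keep their relative order as long as both are present. We write $\theta<\theta'$ if they are present together and $\theta$ comes first. This relation need not be transitive.

A *pillar* is an infinite thread. The pillars are ordered as $P_1<\dots<P_k$, where $1\le k\le|V|$ and $P_1$ consists of the first arcs of all steps.

A *ladder* consists of threads $\theta_0,\theta_1,\dots$ and times $t_0<t_1<\dots$ such that $\theta_i$ and $\theta_{i+1}$ are both present at $t_i$, and either $\theta_0<\theta_1<\cdots$ or $\theta_0>\theta_1>\cdots$.

Fix an ultimately periodic trace with period $p$ and without a ladder. Extend its periodic part to a two-sided trace, and let $\Gamma$ be the finite quotient of that trace modulo $p$. Links form a partial injection on the arcs of $\Gamma$. So the finite threads have bounded length, and all other threads are two-sided pillars. The shift by $p$ preserves the order of the pillars, and hence fixes each of them.

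**Lemma 6.** *Every nonempty set $S$ of threads of the two-sided trace contains a thread with no smaller thread in $S$.*

*Proof.* Suppose not. Choose a thread $\theta_0$ and a maximal interval $I$ during which it is the first thread of $S$. Since $\theta_0$ is not minimal, it is still present at a time $t_0$ adjacent to $I$.

Assume that $t_0$ lies after $I$. The first thread $\theta_1$ of $S$ at $t_0$ is smaller than $\theta_0$, so it starts at $t_0$. It is not minimal either. Hence at some earliest time $t_1>t_0$, a smaller thread $\theta_2$ starts and becomes the first thread of $S$. Continuing gives a descending ladder.

If $t_0$ lies before $I$, we obtain $\theta_0>\theta_1>\cdots$ and $t_0>t_1>\cdots$ in the same way. Choose $i<j$ such that $\theta_i$ at $t_i$ and $\theta_j$ at $t_j$ use the same arc of $\Gamma$. Then $\theta_i$ is a shift of $\theta_j$, and repeating $\theta_j<\dots<\theta_i$ gives an ascending ladder. ∎

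Start at a node $x$ and walk backwards along first incoming arcs. Whenever this walk changes thread, it changes to a smaller one. By Lem. 6, it eventually stays on a pillar $P_i$, and we set $b(x)=i$. The map $b$ is well defined on $\Gamma$, and the walk reaches its pillar within a bounded time.

An arc from $x$ to $y$ that carries $e$ has the *color* $(b(x),e,b(y))$. We regard $[1;k]\times E\times[1;k]$ as the arc set of a *color graph* on $[1;k]$. Taking colors maps paths to paths, and fair cycles to fair cycles.

### A.2 Characterizing Realizability

A *certificate* is a triple $(z,\prec,m)$, where $z\in[1;k]$, $\prec$ is a linear order on the colors, and $m\le k^2|E|$. It determines the following notions.

- $X$ is the set of the $m$ smallest colors.
- A color $c$ is *viable* if it lies on a fair cycle of the color graph that uses only colors $\preceq c$.
- An arc is *low* if it is on or before $P_z$ in its step. It is *high* if $z<k$ and it is on or after $P_{z+1}$. Otherwise it is *middle*.

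All arcs of a thread are of the same kind, and middle threads are finite. A *violation* of the certificate is either a low arc with a color outside $X$, or a finite set $U$ of middle threads with a member $\theta$ such that:

- **(V1)** every middle thread smaller than a member of $U$ lies in $U\setminus\{\theta\}$;
- **(V2)** the threads of $U\setminus\{\theta\}$ have colors only in $X$;
- **(V3)** the largest color on $\theta$ is viable and lies outside $X$.

A certificate is *valid* if, in the two-sided trace, it has no violation and the arcs that are not high carry more than $m$ colors.

**Lemma 7.** *An ultimately periodic trace is realizable iff it has no ladder, all its pillars are fair, and no certificate is valid.*

*Proof.* ($\Rightarrow$) Let $\rho_1,\dots,\rho_n$ realize the trace. The *leader* of an arc is the least $i$ such that $\rho_i$ uses it. Leaders increase strictly along each step. Linked arcs have the same leader, namely the least path through their common node. So there is no ladder, and every pillar is a suffix of a fair path.

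Suppose $(z,\prec,m)$ is valid. Then infinitely many middle arcs have colors outside $X$. Let $j$ be least such that $\rho_j$ sees colors outside $X$ infinitely often. As $j$ is at most the leader of some middle arc, $\rho_j$ uses no high arc. The colors that $\rho_j$ sees infinitely often form a fair cycle. The largest of them, $c$, is therefore viable and lies outside $X$.

Take a sufficiently late arc of $\rho_j$ with color $c$. It is a middle arc with leader $j$. Its thread $\theta$ is a segment of $\rho_j$ of bounded length, so the largest color on $\theta$ is $c$. Let $U$ consist of $\theta$ and all threads reached from it by descending chains of middle threads. These chains have at most $n$ members, so $U$ lies within a bounded distance of $\theta$. Its other members have leaders below $j$, and hence have colors only in $X$. Thus $U$ is a violation, a contradiction.

($\Leftarrow$) Suppose there is no ladder, all pillars are fair, and the trace is not realizable. We construct a valid certificate.

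Call a set of arcs of $\Gamma$ *good* if it is a union of fair cycles and meets each step in an initial segment. Call it *constructible* if it ends a chain $\emptyset=C_0\subset C_1\subset\dots\subset C_r$ of good sets, each of which adds at most one arc to each step.

The set of all arcs is not constructible. Otherwise, cover each $C_i$ by fair cycles. For each cycle, take the infinite paths that repeat it, one path from each of its visits to time 0 modulo $p$. At every time, these paths use exactly the arcs of $C_i$. Listing them by increasing $i$ realizes the periodic part, and Lem. 3 realizes the whole trace.

Let $C$ be a maximal constructible set. A node of $C$ has both an incoming and an outgoing arc in $C$, so its two linked arcs are in $C$. Thus $C$ is a union of threads.

Call a thread *available* if it is not in $C$ but all smaller threads are. Available threads exist by Lem. 6. In each step, an available thread directly follows the arcs of $C$. An available pillar is a fair cycle of $\Gamma$ and could be added to $C$. So all available threads are finite, and in particular $P_1\subseteq C$.

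Let $z$ be largest with $P_z\subseteq C$. Then $C$ contains all low arcs and no high arc, and available threads are middle. Let $X$ be the set of colors of $C$, and put $m=|X|$.

**Claim.** *Let $S$ be a nonempty set of available threads that is invariant under the shift by $p$. Then the set $Z$ of colors of $C'=C\cup S$ is not a union of fair cycles.*

Suppose it is. We show that $C'$ is good, which contradicts the maximality of $C$.

The backward walk from a node $x$ of $C$ stays in $C$. Since $C$ is a union of cycles, $x$ and $P_{b(x)}$ lie in the same strongly connected component (SCC) of $C$. An available thread starts and ends at nodes of $C$, because its first arc is not the first to leave its source, and its last arc is not the first to enter its target. Its inner nodes have the same $b$-value as its start.

Hence, for every color $(i,e,j)\in Z$, the set $C'$ contains a path from $P_i$ to $P_j$. Every color of $Z$ lies on a cycle in $Z$, so there is also a path back. It follows that every node $x$ of $C'$ lies in the SCC of $C'$ that contains $P_{b(x)}$. Therefore, for each SCC $K$ of $Z$, the arcs of $C'$ with colors in $K$ form a strongly connected graph. They carry the same edges as $K$, which is a union of fair cycles. So they form a fair cycle, and $C'$ is good. This proves the claim.

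The set $X$ is a union of fair cycles. Applying the claim to the shifts of a single thread shows that *every available thread has a color outside $X$*. In particular, the arcs that are not high carry more than $m$ colors.

We define $\prec$ from the top. Let $Z\supsetneq X$ be the set of colors not yet placed, and let $S$ be the set of available threads with all colors in $Z$. Some $c\in Z\setminus X$ lies on no fair cycle within $Z$, or on no thread of $S$, since otherwise $S$ contradicts the claim. Make $c$ the largest color of $Z$ and continue. When only $X$ remains, order it arbitrarily. By construction, *no available thread satisfies (V3)*.

Suppose $(U,\theta)$ is a violation. If some member of $U\setminus\{\theta\}$ is outside $C$, choose a minimal one by Lem. 6. It is available by (V1), and has colors only in $X$ by (V2), which is impossible. So $U\setminus\{\theta\}$ lies in $C$. Then $\theta$ is available and satisfies (V3), which is also impossible. Since all low arcs have colors in $X$, the certificate is valid. ∎

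### A.3 Constructing the Automaton

The automaton $\mathcal A$ is a product of polynomially many deterministic components, each of exponential size. A *signal* is a set of transitions, and acceptance depends on which signals occur infinitely often.

*Ladders and unfair pillars.* A nondeterministic Büchi automaton with polynomially many states can follow a thread. It either switches threads infinitely often in one direction, or follows one thread forever and checks that a guessed pair of $\psi$ fails. Determinization gives exponentially many states and polynomially many priorities [12].

*Pillars and colors.* Keep the threads passing through the current nodes sorted by age. For each $k\le|V|$, raise a signal when one of the $k$ oldest ends, or when fewer than $k$ exist. This happens finitely often iff there are at least $k$ pillars.

For each $k$, also treat the $k$ oldest threads as the pillars and maintain $b$. A node on the $i$-th of them, in list order, gets the value $i$. Every other node inherits its value along its first incoming arc. On an ultimately periodic trace with no ladder and exactly $k$ pillars, this eventually gives the correct pillars and colors.

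*Violations.* Fix $k$ and a certificate. A violation occupies a finite factor of the trace, and a nondeterministic automaton with polynomially many states recognizes these factors. A low arc with a color outside $X$ is visible in a single step. For $(U,\theta)$, the automaton guesses in each step the initial segment of middle arcs that belongs to $U$, and whether its last arc belongs to $\theta$. Since links preserve order, it can check that these arcs form whole threads by remembering how many continue to the next step. It also remembers whether $\theta$ has begun or ended, and the largest color seen on $\theta$.

For each triple $(k,z,m)$, one component cycles through all orders $\prec$. It uses the subset construction to search for a violation in the input read since its last change of order. On finding one, it raises a signal and moves to the next order. Violations recur periodically. So, for the correct $k$, the signal is raised finitely often iff some certificate $(z,\prec,m)$ has no violation.

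Finally, for each $k$, $z$ and color, a signal reports an arc of that color that is not high. The condition in Lem. 7 is a Boolean combination of the recurrence of these polynomially many signals. We let $\mathcal A$ accept when it fails. ∎

## B Completing the Proof of Lemma 5

Fix a winning strategy of Player 1 in a power of $\mathfrak G'$, and let $n$ be the number of carriers it declares. We describe a winning strategy for him in $\mathfrak G^{nN}$, for a number $N$ chosen below.

He simulates the play in $\mathfrak G'$ and keeps $N$ real copies *attached* to each carrier. They stand at its vertex and take its edges. By (F1), Player 0 has the same labels in both games. At each of his turns, he first determines the simulated move. Before executing it, he may *swap* copies whose carriers stand at the same vertex. He uses swaps to let a real copy follow the scout given by (∗), while keeping all copies fair.

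**Tasks.** There are two kinds of tasks.

- A *tour* $(i_0,\dots,i_r,e)$ consists of distinct carriers and a Player 1 edge. A copy is *eligible* for it when attached to $i_0$. The copy stays with $i_0$ until it can be swapped to $i_1$, and so on. The tour is completed when the copy takes $e$ while attached to $i_r$.
- There is one *escort* for each scout. A copy is eligible if the scout is about to take a regular edge from the copy's vertex. In every round, the copy is then attached to a carrier that takes the scout's underlying edge, which exists by (F1). The escort is completed when the scout is about to jump.

Let $N$ exceed the number of tasks.

**Scheduling.** A *job* is a pair $(A,x)$ of a copy and a task. Two jobs *conflict* if they share the copy or the task. All jobs are kept in a queue. A job that is completed stops and goes to the back.

In each round, Player 1 first completes the escorts of the jumping scouts. He then scans the queue from the front. He starts a job $(A,x)$ that is not running if $A$ is eligible for $x$ and no conflicting job ahead of it is running. Conflicting jobs behind it are aborted and keep their places. Finally, he performs the swaps required by the running jobs and moves.

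Fewer than $N$ jobs run at any time, so every carrier has an idle copy. Only idle copies are used as swap partners. Hence no swap disturbs another running job.

**Correctness.** Player 1 is never stuck, so consider an infinite play. Call a job *old* if it is completed only finitely often. Eventually the old jobs form a fixed prefix of the queue. From then on, an old job stops only when a job ahead of it is started. By induction along the prefix, every old job is started finitely often. It therefore either runs permanently or eventually never runs. We obtain:

> **(∗∗)** If neither $A$ nor $x$ belongs to a permanent job, and $A$ is eligible for $x$ infinitely often, then $(A,x)$ is completed infinitely often.

Otherwise $(A,x)$ is old and eventually never runs. At late times, all running jobs ahead of it are permanent and do not conflict with it. It would then be started, a contradiction.

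We first show that every copy $A$ is fair. If $A$ has a permanent job, it eventually follows one carrier, or one scout that no longer jumps. It is then fair by (∗).

Otherwise, call two carriers *adjacent* if they share a vertex at infinitely many turns of Player 1. Eventually $A$ stays within one connected component $K$ of this graph. Choose $i_0\in K$ to which $A$ is attached at the start of infinitely many rounds. Let $i\in K$, and let $e$ be a Player 1 edge that $i$ takes infinitely often. The tour along a simple path from $i_0$ to $i$, ending with $e$, cannot run permanently. By (∗∗), $A$ completes it infinitely often. So the recurring Player 1 edges of $A$ are exactly those of all carriers in $K$ together. This is a union of fair sets, so $A$ is fair.

Finally, let $x$ be the escort of the scout in (∗) that violates $\Phi$. This scout stops jumping, so every job with task $x$ is old. In every late round, at least $N$ copies are eligible for $x$, and fewer than $N$ copies have permanent jobs. Hence some copy without a permanent job is eligible infinitely often. By (∗∗), $x$ belongs to a permanent job. The copy of that job eventually follows the scout, and so violates $\Phi$. Thus Player 1 wins $\mathfrak G^{nN}$. ∎
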